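# Open-Loop Optimality of a Constant OFF Time in Power-Efficient Status Update Systems with Short Packet Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor nodes in edge computing save power by turning the processor off between jobs. Rafiee, Zou, Ozel and Subramaniam model such a node as a tandem queue with Poisson job arrivals, general i.i.d. computation times, exponential transmission times, a one-packet buffer with a deadline, and a constant OFF time. We ask whether varying the OFF time can improve the Age of Information (AoI). We allow every open-loop sequence of OFF times, random or not. The computation time has finite variance, and the deadline is fixed and, as in the original model, no longer than any OFF time. Under these assumptions, a constant OFF time minimizes average AoI for every power budget. The same holds for average peak AoI, possibly with a different constant. The average AoI result does not come from replacing OFF times by their mean, which can increase the age. The right replacement is a longer OFF time, given explicitly by their mean and variance, so it also saves power. Without the restriction on the deadline, working in bursts can beat every feasible constant OFF time.

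## I. Introduction

A sensor node that processes its data before sending it must keep a receiver up to date on a small power budget. AoI [2] is the standard measure of how well it does so. Packet management and deadlines are analyzed in [3], [4], and general formulas for single server queues are given in [5]. Reference [6] studies computation and transmission in tandem, and [7] studies intermittently powered sensing. In [1], the computation server sleeps for a constant time $T_o$ after each job, while the transmitter discards any packet that has waited longer than $\tau\le T_o$. The resulting AoI is then optimized numerically.

The timer that enforces $T_o$ could run any other pattern. For example, the node could keep the transmitter supplied during a burst of jobs and pay for it with a long sleep. That regular input is best is a classical principle for waiting times [8], [9]. For AoI, [10] proves it among renewal inputs to exponential servers under first come first serve and preemptive last come first serve. The closest work on a non-preemptive server that drops packets is [11]. It shows that deterministic inter-arrival times minimize an upper bound on the age of a bufferless queue, and observes numerically that they minimize the exact G/M/1/1 age. The principle can also fail: a constant blocklength need not be age-optimal in open loop [12]. To our knowledge, no earlier result covers arbitrary input sequences with a deadline and a computation stage.

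We settle the question for the model of [1], with finite-variance computation times and OFF times that are at least $\tau$ and independent of the system's randomness.

(a) For every power budget, a constant OFF time minimizes average AoI (Theorem 1). More precisely, suppose the expected cycle lengths of a schedule have long-run mean $\bar L$ and variance $V$, and jobs arrive at rate $\lambda$. Then its average AoI is at least that of the constant schedule whose cycle length $L_e\ge\bar L$ solves
$$\frac{L_e^2+\lambda^{-2}}{L_e}=\frac{\bar L^2+V+\lambda^{-2}}{\bar L}.\tag{1}$$
This rule does not involve the transmission rate, the deadline, or the shape of the computation time distribution.

(b) For average peak AoI, the constant schedule with the same mean $\bar L$ is at least as good (Theorem 2). For average AoI this is true when $\tau=0$, which proves the observation in [11], but it can be false when $\tau>0$.

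Section IV gives that counterexample and shows that (a) fails if the restriction on $\tau$ is removed. Our results concern open-loop schedules only. Sleeping in response to observed service times is a different problem, in which adaptation is known to help [13].

## II. System Model

Jobs arrive at the computation server as a Poisson process of rate $\lambda$. We allow $\lambda=\infty$, meaning that a job is always available. A job starts aging when its computation starts, and the resulting packet goes to the transmission queue. Neither server is preemptive.

### A. Power Efficient Computing

After finishing job $i-1$, the computation server is OFF for a time $o_i$. It then waits an exponential time $I_i$, of mean $\bar I=1/\lambda$, for job $i$, and computes for a time $P_i$. The $P_i\ge0$ are i.i.d. with mean $\bar P>0$ and variance $\sigma^2<\infty$. The three states cost $0$, $1$ and $p_c$ units of power.

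A *schedule* is a sequence $(o_i)_{i\ge1}$ with $\mathbb E[o_i^2]<\infty$ that is independent of the job arrivals, computation times and transmission times. Its terms may depend on each other arbitrarily. Put
$$L_i=o_i+\bar I+\bar P,\qquad \bar L_n=\frac1n\sum_{i=1}^n\mathbb E[L_i],\qquad V_n=\frac1n\sum_{i=1}^n\mathbb E[L_i^2]-\bar L_n^2 .$$
A schedule is *feasible* if $\limsup_n(\bar I+p_c\bar P)/\bar L_n\le C_{avg}$.

### B. Packet Deadlines

Transmission times are i.i.d. exponential with rate $\mu$. A packet that finds the transmitter busy occupies a one-packet buffer and is discarded once it has waited $\tau$. Except in the last example of Section IV, we assume
$$o_i\ge\tau\quad\text{for all } i.\tag{2}$$
Thus $L_i\ge L_{\min}:=\tau+\bar I+\bar P$. A constant schedule with cycle length $L$ is feasible exactly when
$$L\ge L_{\rm f}:=\max\{L_{\min},\,(\bar I+p_c\bar P)/C_{avg}\}.$$

### C. Dependence of Mean Transmission and Processing Times

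In [1], $1/\mu=g(\bar P)$ for a decreasing function $g$. Our results hold for each fixed $\mu$, $\tau$ and law of $P$. They therefore remain valid when these parameters, common to all jobs, are optimized under any such relation. We choose the time unit so that $\mu=1$.

### D. Equivalent Queue Model

We use the equivalent queue of [1], [6], in which a discarded packet counts as delivered with the next transmitted packet. The time between the starts of jobs $i-1$ and $i$ is $X_i=P_{i-1}+o_i+I_i$. The system time of packet $i$ is $T_i=P_i+W_i+S_i$. Here $W_i$ runs from its arrival at the transmitter until a packet of index at least $i$ enters service, and $S_i$ is the length of that service.

Let $J_i$ indicate that packet $i$ is actually transmitted. The usual decompositions of the area and the peaks of the age curve give the metrics
$$\Delta_n=\frac{\sum_{i=1}^n\mathbb E[X_i^2/2+X_iT_i]}{\sum_{i=1}^n\mathbb E[X_i]},\qquad \Pi_n=\frac{\sum_{i=1}^n\mathbb E[X_i+J_iT_i]}{\sum_{i=1}^n\mathbb E[J_i]}.$$
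Their limits are the average AoI and the average peak AoI. We bound lower limits, so convergence is not needed. At time $0$, job $0$ starts computation and the transmitter is busy with an empty buffer.

## III. Average AoI and Average Peak AoI

We use the constants
$$\eta_P=\mathbb E[e^{-P}],\quad \hat P=\frac{\mathbb E[Pe^{-P}]}{\eta_P},\quad p_0=-\log\eta_P,\quad c=\bar P-p_0,\quad d=\bar P-\hat P,$$
$$\eta_I=\mathbb E[e^{-I}]=\frac1{1+\bar I},\quad \hat I=\frac{\mathbb E[Ie^{-I}]}{\eta_I}=\eta_I\bar I=1-\eta_I,\quad h=\bar I-\hat I=\bar I\hat I,$$
and $\varepsilon=e^\tau-1-\tau$. Both $c$ and $d$ are nonnegative. For a cycle length $L=o+\bar I+\bar P$, define
$$x=\eta_I\eta_Pe^{-o},\quad Q=L-h,\quad q=Q-d,\quad m=e^{-\tau}(L+\varepsilon),\quad A(L)=\frac{L^2+\bar I^2}{2L}.$$
A subscript $i$ denotes evaluation at $L_i$. The function $A$ is increasing on $(\bar I,\infty)$, and
$$\log x=-L+c+\bar I-\log(1+\bar I),\qquad q=o+\hat I+\hat P>\tau+\hat I.\tag{3}$$

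We first condition on the schedule. Let $B_i$ indicate that packet $i$ finds the transmitter busy, and let $b_i=\mathbb E[B_i]$. Just after packet $i-1$ arrives, the transmitter is busy with an exponential residual time $R$. Packet $i$ arrives $Y_i=o_i+I_i+P_i\ge\tau$ later.

Packet $i$ finds the transmitter busy in two cases. Either $R>Y_i$, or $B_{i-1}=1$, $R\le\tau$, and the service of packet $i-1$ lasts longer than $Y_i-R$. Given the past, $I_i$ and $P_i$, the total probability is $e^{-Y_i}(1+\tau B_{i-1})$. Hence $b_0=\eta_P$, $\mathbb E[P_iB_i]=\hat Pb_i$, and
$$b_i=x_i(1+\tau b_{i-1}),\qquad r_i:=\mathbb E[X_iB_i]=x_i(Q_i+\tau b_{i-1}q_i).\tag{4}$$

If $B_i=0$, then $W_i=0$. If $B_i=1$, then $W_i$ is independent of the past, with some mean $w_i\in[1,\infty]$. Given $B_{i-1}=1$, the part of $W_{i-1}$ before the next arrival has mean $\mathbb E[R;R\le\tau]+e^{-\tau}L_i=m_i$. The wait continues beyond that arrival exactly when $R>Y_i$. Therefore
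$$w_{i-1}=m_i+x_iw_i=m_i+x_im_{i+1}+x_ix_{i+1}m_{i+2}+\cdots.\tag{5}$$
Since $P_i$ and $S_i$ are independent of $X_i$,
$$\mathbb E[X_i^2/2+X_iT_i]=L_i\big(\bar P+1+A(L_i)\big)+\sigma^2/2+r_iw_i.\tag{6}$$

For a constant schedule, $b_i\to b=x/(1-\tau x)$ and $w_i=m/(1-x)$. Its average AoI is
$$D(L)=\bar P+1+A(L)+\frac{\sigma^2/2+G(L)}{L},\qquad G(L)=\frac{x(Q+\tau bq)\,m}{1-x}.\tag{7}$$
The expression in [1] has $Q$ in place of $q$, because it treats $P_{i-1}$ as independent of $B_{i-1}$. The two agree when $\tau=0$ or $P$ is deterministic.

### A. Average AoI

The term $r_iw_i$ depends on the whole past and the whole future of the schedule. We bound its sum from below by a sum of one-cycle terms, and then show that the bound is convex in the variable $A(L)$.

Fix a reference cycle length $L_*=T_o+\bar I+\bar P\ge L_{\min}$. A star denotes the stationary value of a quantity under this constant schedule. Put
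$$\delta=L-L_*,\qquad \rho=\tau x_*\le\tau e^{-\tau}\le 1/e,$$
so that $\tau b_*=\rho/(1-\rho)$.

#### 1) A family of weights

Let $k^2=L_*Q_*x_*/(1-x_*)^2$, with $k>0$. For $L>h$, define $s=s(L)\in(0,1)$ and $F(L)$ by
$$\frac{s^2}{1-s}=\frac{LQ}{k^2},\qquad F=s-\log(1-s).\tag{8}$$
Then $s$ is increasing and $s_*=1-x_*$. Differentiation gives
$$\frac{s'}{s}=\frac{1-s}{2-s}\Big(\frac1L+\frac1Q\Big),\qquad F'=s\Big(\frac1L+\frac1Q\Big).\tag{9}$$

**Lemma 1.** *$F'$ is convex on $(h,\infty)$. On $[\bar I+\bar P,\infty)$ we have $LQ\ge hk$, and $s(L)/L$ is nonincreasing.*

*Proof.* Let $y=\sqrt{LQ}$, which is concave and increasing in $L$. Solving (8) gives
$$F'=\frac sy\cdot\frac{L+Q}{y}=\frac{\sqrt{y^2+4k^2}-y}{2k^2}\cdot\sqrt{4+h^2/y^2}.\tag{10}$$
Both factors are positive, nonincreasing and convex in $y$, and hence in $L$. So is their product.

By (9), $Ls'/s\le1$ is equivalent to $s\ge h/L$. By (8), this is equivalent to $LQ\ge hk$, which is trivial if $\lambda=\infty$. Otherwise let $N=(1+\bar P/\bar I)(1+\bar P/\hat I)\ge1$. Then
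$$LQ\ge(\bar I+\bar P)(\hat I+\bar P)=hN,\qquad L_*Q_*\le N(T_o+\bar I)(T_o+\hat I).$$
Since $x_*\le\eta_Ie^{-T_o}$,
$$\frac{(1-x_*)^2}{x_*}\ge\frac{e^{T_o}}{\eta_I}+\eta_Ie^{-T_o}-2\ge(T_o+\bar I)(T_o+\hat I).$$
In the last inequality, the two sides have the same value and slope at $T_o=0$, and the left side has second derivative at least $2$. Thus $k^2\le N$, and so $hk\le hN\le LQ$. ∎

#### 2) Eliminating the waiting times

Assume for now that $w_0<\infty$, so that all $w_i$ are finite. Write
$$r_im_i=x_iL_iQ_i\nu_i,\qquad \nu_i=e^{-\tau}\Big(1+\frac{\varepsilon}{L_i}\Big)(1+\tau b_{i-1}\xi_i),\qquad \xi=q/Q.$$
Set $\kappa=k^2\nu_*$, so that $\kappa s_*=G(L_*)$. The inequality $u\ge1+\log u$ gives
$$r_iw_i\ge\kappa s_i\Big(1+\log\frac{r_iw_i}{\kappa s_i}\Big).$$
By (5) and concavity of the logarithm,
$$\log\frac{w_{i-1}}{w_i}\ge s_i\log\frac{m_i}{s_iw_i}+(1-s_i)\log\frac{x_i}{1-s_i}.$$
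Add $\kappa$ times the second inequality to the first. Then $w_i$ cancels on the right, and (8) yields
$$r_iw_i+\kappa\log\frac{w_{i-1}}{w_i}\ge\kappa\Big[F(L_i)+\log x_i+s_i\log\frac{\nu_i}{\nu_*}\Big].\tag{11}$$
The logarithms on the left telescope, as a relative value function does in average cost dynamic programming.

#### 3) Eliminating the busy probabilities

If $\tau=0$, then $\nu_i=\nu_*=1$, and all terms below that contain $\beta$ or $\gamma$ are to be omitted. Suppose $\tau>0$, and put
$$\pi=\frac{\tau b_*\xi_*}{1+\tau b_*\xi_*}=\frac{\rho q_*}{Q_*-\rho d}.$$
Convexity of $\log(1+\varepsilon/L)$ and the weighted arithmetic-geometric mean inequality give
$$\log\frac{\nu_i}{\nu_*}\ge-\frac{\varepsilon\,\delta_i}{L_*(L_*+\varepsilon)}+\pi\log\frac{b_{i-1}}{b_*}+\pi\log\frac{\xi_i}{\xi_*}.\tag{12}$$

For the last term, $\log(\xi_i/\xi_*)\ge1-\xi_*/\xi_i=d\,\delta_i/(Q_*q_i)$. Also $s_i\delta_i\ge s_*\delta_i$, because $s$ is increasing. Using $q_i=q_*+\delta_i$ and (3), we get
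$$s_i\log\frac{\xi_i}{\xi_*}\ge\frac{d\,s_*}{Q_*q_*}\Big(\delta_i-\frac{\delta_i^2}{q_i}\Big)\ge\frac{d\,s_*}{Q_*q_*}\Big(\delta_i-\frac{\delta_i^2}{\tau+\hat I}\Big).\tag{13}$$

For the middle term of (12), let $z_i=-(1-\rho)\log(b_i/b_*)$. By (4),
$$\frac{b_i}{b_*}=e^{-\delta_i}\Big(1-\rho+\rho\frac{b_{i-1}}{b_*}\Big)\ge e^{-\delta_i}\Big(\frac{b_{i-1}}{b_*}\Big)^{\rho},$$
so $z_i\le(1-\rho)\delta_i+\rho z_{i-1}$. Extend $s$ by zero to $L\le h$, and let $U(z)=\int_0^zs(L_*+u)\,du$. This function is convex and nondecreasing, with $U'(\delta_i)=s_i$. Hence $U(z_i)\le(1-\rho)U(\delta_i)+\rho U(z_{i-1})$, and
$$s_i(z_{i-1}-\delta_i)\le U(z_{i-1})-U(\delta_i)\le\frac{U(z_{i-1})-U(z_i)}{1-\rho}.$$
Here $z_0$ is a constant, and $z_n\ge(1-\rho)\log b_*$ because $b_n\le1$. Summing gives
$$\sum_{i=1}^ns_i\log\frac{b_{i-1}}{b_*}\ge-\frac1{1-\rho}\sum_{i=1}^ns_i\delta_i-C,\tag{14}$$
where $C$ denotes a constant that depends on neither $n$ nor the schedule.

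By Lemma 1, $s_i\delta_i\le(s_*/L_*)L_i\delta_i$. We now sum (11), use $w_n\ge1$, and apply (12)–(14):
$$\sum_{i=1}^nr_iw_i\ge\kappa\sum_{i=1}^n\Gamma(L_i)-\kappa\log w_0-C,\tag{15}$$
where
$$\Gamma(L)=F(L)+\log x-\frac{\beta s_*}{L_*}L\delta+\gamma\Big(\delta-\frac{\delta^2}{\tau+\hat I}\Big),$$
$$\beta=\frac{\varepsilon}{L_*(L_*+\varepsilon)}+\frac{\pi}{1-\rho},\qquad\gamma=\frac{\rho\,d\,s_*}{Q_*(Q_*-\rho d)}.$$
The bound is tight at the reference point, since $\kappa\Gamma(L_*)=\kappa s_*=G(L_*)$.

#### 4) Two estimates for the computation time

The term containing $\gamma$ comes from the randomness of $P$. We control it using $c$ and $\sigma^2$.

**Lemma 2.** *For $\tau>0$,*
$$\gamma\,\frac{L_*^2-\bar I^2}{\tau+\hat I}\le c,\qquad\kappa\gamma L_*\le\frac{\sigma^2}{2}.$$

*Proof.* Let $Z=p_0-P\le p_0$. Then $\mathbb E[e^Z]=1$, $c=\mathbb E[e^Z-1-Z]$ and $d=\mathbb E[Z(e^Z-1)]$. For every real $z$,
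$$e^z-1-z\le z(e^z-1)\le(2+z^+)(e^z-1-z).$$
The left inequality is $e^z-1\le ze^z$. For $z\ge0$, the right one follows from $z^2\le2(e^z-1-z)$. For $z\le0$, it is the trapezoid bound for the integral of the concave function $1-e^{-u}$ over $[0,|z|]$. Hence
$$c\le d\le(2+p_0)c.\tag{16}$$

We drop the stars in the rest of the proof. Put $a=T_o+p_0$ and $v=e^{-a}$, so that $x=\eta_Iv$ and $s=1-v+\hat Iv$. Since $\tau\le e^a-1$, we have $\tau s\le(1-v)(\tau+\hat I)$. With $u=T_o+\bar P$, we have $L=u+\bar I$ and $Q=u+\hat I$, so
$$\eta_IL\le Q,\qquad\eta_I(L^2-\bar I^2)\le u^2+2u\hat I\le Q^2.$$
Using also $d\le Q$, we obtain
$$\gamma\frac{L^2-\bar I^2}{\tau+\hat I}=\frac{\tau s}{\tau+\hat I}\cdot\frac{\eta_I(L^2-\bar I^2)}{Q(Q-\rho d)}\cdot vd\le\frac{v(1-v)(2+p_0)}{1-\rho}\,c.$$
The coefficient of $c$ is less than one, because
$$v(1-v)(2+p_0)+\rho\le\tfrac12+(p_0+\tau)v\le\tfrac12+ae^{-a}<1.$$
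This proves the first claim.

For the second, $\kappa s=G=x(Q-\rho d)m/((1-\rho)s)$. Thus
$$\kappa\gamma L=\frac{\tau e^{-\tau}d}{1-\rho}\cdot\frac{xL}{Q}\cdot\frac{x(L+\varepsilon)}{s}.$$
Here $xL/Q\le v$. Moreover, $L=a+\bar I+c$, and $a\ge\tau$ gives $1/x=(1+\bar I)e^a\ge1+\bar I+a+\varepsilon$. So $x(L+\varepsilon)\le s+xc\le s+vd$, and
$$\kappa\gamma L\le\frac{\tau e^{-\tau}}{1-\rho}\Big(vd+\frac{(vd)^2}{s}\Big).$$

Next, $vd\le e^{-\tau}\eta_Pd$ and $\eta_Pd=-\mathrm{Cov}(P,e^{-P})$. The variance of $e^{-P}$ is at most $\sigma^2$, since $e^{-u}$ is 1-Lipschitz on $u\ge0$. It is also at most $1-\eta_P\le s$, since $0\le e^{-P}\le1$. The Cauchy–Schwarz inequality therefore gives $\eta_Pd\le\sigma^2$ and $(\eta_Pd)^2\le\sigma^2s$. Consequently,
$$\kappa\gamma L\le\frac{\tau e^{-2\tau}+\tau e^{-3\tau}}{1-1/e}\,\sigma^2\le\frac{5\sigma^2}{6(e-1)}\le\frac{\sigma^2}{2}.\qquad∎$$

#### 5) Convexity in $A(L)$

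Extend $\Gamma$ to $L\ge\bar I$ using the formula for $\log x$ in (3). When $\lambda=\infty$, values at $L=0$ are limits. Set
$$\Phi=\sigma^2/2+\kappa\Gamma,\qquad H(L)=\bar P+1+A(L)+\Phi(L)/L.$$
Then $H(L_*)=D(L_*)$.

**Lemma 3.** *On $(\bar I,\infty)$, $H(L)$ is a convex function of $A(L)$.*

*Proof.* Let $\theta=L\Phi'-\Phi$, so that $\theta'=L\Phi''$. Then
$$\frac{dH}{dA}=1+\frac{2\theta(L)}{L^2-\bar I^2}=1+\frac{2\theta(\bar I)}{L^2-\bar I^2}+\frac{\int_{\bar I}^Lu\,\Phi''(u)\,du}{\int_{\bar I}^Lu\,du}.$$
The function $\Phi''$ is $\kappa F''$ plus a constant, so it is nondecreasing by Lemma 1. The last fraction is a running average of $\Phi''$ and is therefore nondecreasing too. It remains to show that $\theta(\bar I)\le0$. Direct computation gives
$$\begin{aligned}\theta(\bar I)={}&\kappa\Big[\bar IF'(\bar I)-F(\bar I)-\bar I+\log(1+\bar I)\Big]-\frac{\kappa\beta s_*\bar I^2}{L_*}\\&+\kappa\Big[\gamma\frac{L_*^2-\bar I^2}{\tau+\hat I}-c\Big]+\Big[\kappa\gamma L_*-\frac{\sigma^2}2\Big].\end{aligned}$$
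The last two brackets are nonpositive by Lemma 2. The first is zero if $\lambda=\infty$. Otherwise $L/Q=1+\bar I$ at $L=\bar I$, and (9) gives
$$\bar IF'(\bar I)-F(\bar I)=(1+\bar I)s+\log(1-s)\le\bar I-\log(1+\bar I),$$
where the inequality follows by maximizing over $s\in(0,1)$. ∎

We can now remove the conditioning on the schedule. If $\mathbb E[r_1w_1]=\infty$, then every $\Delta_n$ is infinite. Otherwise $w_0\le m_1+r_1w_1/\bar P$ has finite mean. In either case, (6) and (15) give
$$\Delta_n\ge\frac{\sum_{i\le n}\mathbb E[L_iH(L_i)]}{\sum_{i\le n}\mathbb E[L_i]}-O(1/n).\tag{17}$$
Let $K_*$ be the slope $dH/dA$ at $L_*$. Bounding $H$ by its tangent in the variable $A$, we obtain
$$\Delta_n\ge D(L_*)+K_*\big(A_n-A(L_*)\big)-O(1/n),\qquad A_n=A(\bar L_n)+\frac{V_n}{2\bar L_n}.\tag{18}$$
This holds for every $L_*\ge L_{\min}$ and leads to the main result. Let $L^\circ$ be the smallest minimizer of $D$ on $[L_{\min},\infty)$. It exists because $D$ is continuous and $D(L)\ge L/2$.

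**Theorem 1.** *In the model of Section II, under (2), the following hold.*

*(i) If $\bar L_n\to\bar L<\infty$ and $V_n\to V<\infty$, then $\liminf\Delta_n\ge D(L_e)$, with $L_e$ as in (1). If $V>0$, this constant schedule uses strictly less power.*

*(ii) $D(L)$ is a convex function of $A(L)$ on $[L_{\min},\infty)$. In particular, $D$ is nonincreasing up to $L^\circ$ and nondecreasing afterwards.*

*(iii) Every feasible schedule satisfies*
$$\liminf_n\Delta_n\ge D\big(\max\{L_{\rm f},L^\circ\}\big),$$
*and a feasible constant schedule attains this value.*

*(iv) If $\bar L_n\to\bar L<\infty$, and either $\bar L\ge L^\circ$ or $\tau=0$, then $\liminf\Delta_n\ge D(\bar L)$.*

*Parts (i) and (iv) also hold along any subsequence of $n$.*

*Proof.* (i) Equation (1) says that $A_n\to A(L_e)$. Take $L_*=L_e$ in (18). Since $A$ is increasing, $V>0$ implies $L_e>\bar L$.

(ii) Apply (18) to the constant schedule with cycle length $L$. This gives $D(L)\ge D(L_*)+K_*(A(L)-A(L_*))$, so there is a supporting line at every point.

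(iii) Suppose the lower limit is finite, and take a subsequence attaining it. By (6), $\Delta_n\ge A_n$, so $\bar L_n$ and $V_n$ are bounded along this subsequence. They converge along a further one. Feasibility gives $L_e\ge\bar L\ge L_{\rm f}$, and (i) and (ii) finish the proof.

(iv) If $\bar L\ge L^\circ$, the same subsequence argument gives $\liminf\Delta_n\ge D(L_e)\ge D(\bar L)$. If $\tau=0$, take $L_*=\bar L$. Then $\kappa=k^2$, and by (10),
$$(LH)'=\text{const}+L+k^2F'=\text{const}+\sqrt{y^2+h^2k^2/y^2+4k^2+h^2/4}.$$
This is nondecreasing on $[L_{\min},\infty)$, because $y^2\ge hk$ there by Lemma 1. So $LH(L)$ is convex, and Jensen's inequality in (17) gives the claim. ∎

In (iv), take $\tau=0$, $\lambda=\infty$, i.i.d. OFF times and a deterministic $P\downarrow0$. It follows that deterministic inter-arrival times minimize the exact G/M/1/1 age for a given mean, as observed in [11].

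### B. Average Peak AoI

Packet $i$ is discarded exactly when $B_i=1$ and the residual service time exceeds $\tau$. Given the schedule, it follows that
$$\mathbb E[J_i]=\mathbb E[J_iS_i]=1-e^{-\tau}b_i,\qquad\mathbb E[J_iP_i]=\bar P-e^{-\tau}\hat Pb_i,\qquad\mathbb E[J_iW_i]=e^{-\tau}\varepsilon b_i.$$
With $\bar b_n=\frac1n\sum_{i=1}^n\mathbb E[b_i]$, we get
$$\Pi_n=1+\hat P+\frac{\bar L_n+d+e^{-\tau}\varepsilon\bar b_n}{1-e^{-\tau}\bar b_n}.\tag{19}$$
Let $\Pi(L)$ be the value for a constant schedule, obtained by substituting $L$ and $b=x/(1-\tau x)$. It exceeds the expression in [1] by $e^{-\tau}bd/(1-e^{-\tau}b)$. This term reflects that transmitted packets tend to have longer computation times.

The right side of (19) is increasing in $\bar b_n$, so it suffices to bound $\bar b_n$ from below. Let $\ell_n=\frac1n\sum_{i=1}^n\mathbb E[\log b_i]$. Since $b_0=\eta_P$ and $b_n\le1$, the corresponding average of $\mathbb E[\log b_{i-1}]$ is at least $\ell_n+(\log\eta_P)/n$. Take logarithms in (4) and apply Jensen's inequality to the convex nondecreasing function $u\mapsto\log(1+\tau e^u)$. This gives
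$$e^{\ell_n}\ge x(\bar L_n)\big(1+\tau\eta_P^{1/n}e^{\ell_n}\big),\qquad\text{so}\qquad\bar b_n\ge e^{\ell_n}\ge\frac{x(\bar L_n)}{1-\tau\eta_P^{1/n}x(\bar L_n)}.$$
Together with $\Pi_n\ge\bar L_n$, which handles unbounded means, this proves the following.

**Theorem 2.** *In the model of Section II, under (2), $\liminf\Pi_n\ge\Pi(\bar L)$ along any subsequence on which $\bar L_n\to\bar L<\infty$. Hence a constant schedule minimizes average peak AoI among feasible schedules.*

The objective in [1] is a weighted sum of the two metrics. Suppose that $\tau=0$, or that the node is power-limited in the sense that $L_{\rm f}\ge L^\circ$. Then Theorem 1(iv) and Theorem 2 apply along a common subsequence with the same $\bar L$. In these cases, a constant schedule minimizes every nonnegative weighted sum.

## IV. Numerical Results

We evaluate the formulas with $\mu=1$, $\lambda=\infty$ and deterministic $P$. Some of the schedules below alternate between long blocks of equal OFF times. The recursions for $b_i$ and $w_i$ forget their boundary values geometrically fast. As the blocks grow, average AoI therefore tends to the mean of the constant-schedule values, weighted by the time spent in each block.

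We first take $P=0.1$ and $\tau=0.4$, and use the OFF times $0.4$ and $1.4$ equally often. Then $\bar L=1$, $V=0.25$ and $L_e=1.25$.

| Schedule | Relative power | Average AoI | Average peak AoI |
|---|---|---|---|
| Alternating | 1 | 2.207 | 2.617 |
| I.i.d. | 1 | 2.203 | 2.646 |
| Long blocks | 1 | 2.179 | 2.689 |
| Constant, $L=L_e$ | 0.8 | 2.133 | 2.722 |
| Constant, $L=\bar L$ | 1 | 2.099 | 2.544 |

The constant schedule at $L_e$ has smaller average AoI than all three irregular schedules and uses 20% less power. Its peak AoI is larger, so the two metrics need different comparison schedules.

We next show that $L_e$ cannot be replaced by $\bar L$ in Theorem 1(i). Expanding (7) near $L=\tau=0$ gives
$$\frac{L^2}2+G(L)=L+\frac{\tau^2}2+\frac{L^3}{12}-\tau L^2+\frac{\tau^2L}4+\frac{\tau^3}6+O\big((L+\tau)^4\big).$$
Take $P=\tau$, and use the OFF times $\tau$ and $3\tau$ in long blocks with equal numbers of cycles. Condition (2) holds. The second difference of the expression above at $L=2\tau,3\tau,4\tau$ is $-\tau^3/2+O(\tau^4)$. Hence the average AoI of the block schedule tends to
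$$D(3\tau)-\tau^2/12+O(\tau^3).$$
For small $\tau>0$, replacing its OFF times by their mean strictly increases average AoI.

Finally, we show that (2) cannot be dropped from Theorem 1(iii). Remove the deadline, so that a waiting packet is discarded only when a newer one arrives. The argument for (4) now gives $b_i=e^{-L_i}(1+L_ib_{i-1})$ and $w_i=1$. A constant schedule has average AoI
$$P+1+f(L),\qquad f(L)=\frac L2+\frac1{e^L-L}.$$
Take $P=0.1$, $p_c=2$ and $C_{avg}=1$, so that feasibility means $\bar L\ge0.2$. Alternate $10N$ cycles of length $0.1$ with $N$ cycles of length $1.2$. This schedule is feasible, and as $N\to\infty$ its average AoI tends to
$$1.1+\frac{f(0.1)+1.2f(1.2)}{2.2}<2.1595.$$

Every feasible constant schedule has average AoI above $2.16$. To see this, note that $f(L)>1.06$ is equivalent to
$$\phi(L):=(1.06-L/2)(e^L-L)<1,$$
which is clear for $L\ge2.12$. The second derivative $\phi''=1+(0.06-L/2)e^L$ is decreasing and changes sign at some $L_1\in(0.2,1.2)$. On $[L_1,2.12]$, $\phi$ lies below its tangent at $1.2$. Since $\phi(1.2)<0.976$ and $0<\phi'(1.2)<0.008$, we have $\phi<0.99$ there. On $[0.2,L_1]$, $\phi$ is convex and $\phi(0.2)<0.99$, so the same bound holds. Working in bursts thus strictly beats every feasible constant OFF time.

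Two questions remain open under (2). One is the weighted objective when both weights are positive, $\tau>0$ and $L_{\rm f}<L^\circ$. The other is whether anything is gained by varying the deadline from packet to packet as well.
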